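# Competing modes of belief propagation in spin glass models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what replaces the paramagnetic fixed point of belief propagation (BP) in a spin glass sample of finite size $N$, immediately after this point becomes unstable. We treat BP for $\pm J$ models on regular graphs and its dense form, the two-step TAP iteration. When all eigenvalues of the coupling matrix lie inside the bulk interval, $N$ oscillating modes become unstable at exactly the same temperature. Under explicit non-resonance and non-degeneracy conditions, and sufficiently close to this temperature, we prove that almost every orbit starting near the fixed point converges to an invariant torus. The attracting tori correspond to the local minima of a quadratic form built from the eigenvectors. For the TAP iteration of the Gaussian Sherrington–Kirkpatrick model, the conditions hold with probability above $0.66$ for large $N$. Given that they hold, there are with high probability $N^{1/3+o(1)}$ such circles, $N^{d(2d-1)/(4d-1)+o(1)}$ tori of each fixed dimension $d$, and $\exp[\Theta(\ln^2N)]$ tori in all.

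---

Message passing algorithms have given a dynamical meaning to several notions of spin glass (SG) theory. Kabashima [1] found that the macroscopic variables of belief propagation (BP) follow the replica symmetric (RS) recursion, and that its fixed point loses microscopic stability at the Almeida–Thouless (AT) condition. Beyond that condition the overlap appears stationary while the individual beliefs keep moving. For the Sherrington–Kirkpatrick (SK) model this picture now has a rigorous basis [2,3], with $N\to\infty$ taken before the number of updates. That limit does not tell where the beliefs of a given sample eventually go.

This article answers the question at the onset of the instability, for orbits starting near the paramagnetic solution. Under three explicit conditions on the sample, we show that the unstable modes compete according to a symmetric Lotka–Volterra law, and that each set of modes able to exclude all the others carries an attracting torus. We then count these sets for Gaussian couplings. To our knowledge, the attractors born at this instability have not been identified before.

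We consider pairwise Ising models without external field. The first is defined on a simple graph with $N$ vertices of degree $C\ge3$, with couplings $s_{ij}J/\sqrt C$, where $s_{ij}=\pm1$ on edges and $s_{ij}=0$ otherwise. With $\theta=\tanh(\beta J/\sqrt C)$, BP updates the fields on directed edges by

$$h^{t+1}_{i\to j}=\sum_{n\in\partial i\setminus j}s_{ni}\tanh^{-1}\!\big(\theta\tanh h^t_{n\to i}\big).\tag{1}$$

We put $q=C-1$ and $\varepsilon=\theta\sqrt q-1$, so that $\varepsilon=0$ is the para-SG condition of [1].

The second is the SK model. Its coupling matrix $G$ is drawn from the Gaussian orthogonal ensemble (GOE), with variance $1/N$ off the diagonal and $2/N$ on it. Here we use the standard dense form of BP, the Thouless–Anderson–Palmer (TAP) equation with the time indices inherited from BP [2,4]:

$$h^{t+1}=\beta Gm^t-\beta^2(1-Q^t)m^{t-1},\qquad m^t=\tanh h^t,\qquad Q^t=|m^t|^2/N.\tag{2}$$

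In this case we put $q=1$ and $\varepsilon=\beta-1$.

Let $\lambda_k$ and $\psi_k$ be the eigenvalues and orthonormal eigenvectors of $(s_{ij})$ or $G$. The first two conditions concern the spectrum.

**(A1)** $\lambda_k=2\sqrt q\cos\omega_k$ with $0<\omega_k<\pi$, for every $k$.

**(A2)** $\sum_kn_k\omega_k\notin2\pi\mathbb Z$ for all integer vectors with $\sum_k|n_k|\in\{2,4\}$.

For eq. (1), (A1) is the strict Ramanujan property of the signed graph. We denote by $\nu$ the least distance of the sums in (A2) from $2\pi\mathbb Z$. The letters $c$ and $K$ stand for positive constants that may change from line to line.

Let us begin with the linear problem. Both updates are odd analytic maps of the form

$$\zeta'=(1+\varepsilon)L\zeta-LT(\zeta)+O(\varepsilon|\zeta|^3+|\zeta|^5),\tag{3}$$

where $T$ is cubic. Write $\mu_k=\sqrt q\,e^{i\omega_k}$.

For eq. (1) we have $\zeta=h$, $T(h)=(1-1/q)h^3/3$ componentwise, and $L=B/\sqrt q$, where $(Bh)_{i\to j}=\sum_{n\in\partial i\setminus j}s_{ni}h_{n\to i}$. Since $\mu_k^2-\lambda_k\mu_k+q=0$, right and left eigenvectors of $B$ for $\mu_k$ are

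$$r_k(i\to j)=\frac{\mu_k\psi_k(i)-s_{ij}\psi_k(j)}{\sqrt{C^2-\lambda_k^2}},\qquad \ell_k(i\to j)=s_{ij}\,r_k(j\to i).\tag{4}$$

The span of the $r_k$ and $\bar r_k$ contains every field that depends only on $i$. Modulo this span, $(Bh)_{i\to j}$ equals $-s_{ij}h_{j\to i}$. Hence $B^2=I$ on the complementary invariant subspace, where $L$ has eigenvalues $\pm q^{-1/2}$.

For eq. (2) we take $\zeta=(h,\tilde m)$ with $\tilde m^t=\beta m^{t-1}$. Then $L(h,\tilde m)=(Gh-\tilde m,h)$ and $T=(h^3/3,\ |h|^2\tilde m/N)$. The eigenvectors are

$$r_k=\sqrt{N/2}\,(\psi_k,\bar\mu_k\psi_k),\qquad \ell_k=(\mu_k\psi_k,-\psi_k),\tag{5}$$

and there is no complementary subspace.

In both cases, therefore, $2N$ eigenvalues $(1+\varepsilon)e^{\pm i\omega_k}$ cross the unit circle together at $\varepsilon=0$. This spectrum is known from the Ihara–Bass formula [5], and the linear stability of BP on a given graph was studied in [6]. Because all modes have the same growth rate, only the nonlinear terms can select among them.

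To find those terms, write $\zeta=\sum_k(z_kr_k+\bar z_k\bar r_k)+w$, with $w$ in the complementary subspace. A cubic change of variables removes a cubic monomial from the equation for a coordinate whenever the product of the eigenvalues of its three factors differs from the eigenvalue of that coordinate. The other cubic coefficients are unaffected. In the equation for $z_k$, comparison of moduli removes all monomials containing $w$, and (A2) removes the rest except $z_k|z_l|^2$. In the equation for $w$, all monomials free of $w$ are removed. We obtain

$$z_k'=e^{i\omega_k}z_k\Big(1+\varepsilon-\sum_l\Gamma_{kl}|z_l|^2\Big)+\cdots,\qquad w'=(1+\varepsilon)Lw+P(z,w)+\cdots.\tag{6}$$

Here $P$ is cubic with $P(z,0)=0$, and the dots are analytic remainders of the order shown in eq. (3). The number $\Gamma_{kl}$ is the coefficient of $z_k|z_l|^2$ in $\ell_k\cdot T(\zeta)/\ell_k\cdot r_k$, where the dot product is bilinear.

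The key fact is that $W=\operatorname{Re}\Gamma$ is symmetric. For eq. (1),

$$\Gamma_{kl}=(1-1/q)(2-\delta_{kl})\sum_{i\to j}\frac{\ell_k(i\to j)\,r_k(i\to j)}{\ell_k\cdot r_k}\,|r_l(i\to j)|^2 .$$

On an edge $e=\{i,j\}$ put $a=\psi_k(i)$ and $b=s_{ij}\psi_k(j)$. The intensity of mode $k$ on this edge is

$$p_k(e)=|r_k(i\to j)|^2+|r_k(j\to i)|^2=\frac{C(a^2+b^2)-2\lambda_kab}{C^2-\lambda_k^2}.$$

Summed over directed edges, $ab$ gives $\lambda_k$ and $a^2+b^2$ gives $2C$. It follows that

$$\frac{\ell_k(i\to j)\,r_k(i\to j)}{\ell_k\cdot r_k}=\frac{(\mu_k+\mu_k^{-1})ab-a^2-b^2}{(\mu_k-\bar\mu_k)(\mu_k-\mu_k^{-1})}.$$

Using $|\mu_k-\mu_k^{-1}|^2=(C^2-\lambda_k^2)/q$, the real part of this expression is exactly $p_k(e)/2$. Thus

$$W_{kl}=\frac{C-2}{2(C-1)}\,(2-\delta_{kl})\sum_ep_k(e)\,p_l(e).\tag{7}$$

For eq. (2), put $R_{kl}=N\sum_i\psi_k(i)^2\psi_l(i)^2$. Inserting eq. (5) gives

$$\Gamma_{kl}=\frac{(2-\delta_{kl})\mu_kR_{kl}-2\bar\mu_k-\delta_{kl}\mu_k}{2(\mu_k-\bar\mu_k)},\qquad W_{kl}=\frac{(2-\delta_{kl})(1+R_{kl})}{4}.\tag{8}$$

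In both cases $W$ has nonnegative entries and a positive diagonal.

For a set $S$ of modes, let $W_S$ be the principal submatrix. Let $y^S$ equal $W_S^{-1}\mathbf 1$ on $S$ and zero elsewhere. The last condition excludes ties in the competition.

**(A3)** Every $W_S$ is invertible, and $(Wy^S)_l\ne1$ for $l\notin S$.

We call $S$ *stable* if $W_S$ is positive definite, $y^S_k>0$ for $k\in S$, and $(Wy^S)_l>1$ for $l\notin S$. Under (A3), the stable sets are precisely the supports of the local minima of $x^{\mathsf T}Wx$ over probability vectors $x$.

**Theorem 1.** *Fix a sample satisfying (A1) and (A2), for either update (1) or (2). There are $\varepsilon_0>0$ and a neighborhood $U$ of the paramagnetic fixed point, both depending on the sample, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(i) Each stable set $S$ carries an invariant Lipschitz torus $\mathcal T_S$ of dimension $|S|$ which attracts a neighborhood of itself. On it $|z_k|^2=\varepsilon y^S_k+O(\varepsilon^2)$ for all $k$, and for $k\in S$ the phase of $z_k$ advances by $\omega_k+O(\varepsilon)$ per update.*

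*(ii) If (A3) also holds, Lebesgue almost every orbit starting in $U$ converges to one of these tori.*

*Proof.* Constants in this proof may depend on the sample. Put $V=|z|^2+|w|^2$, measuring $w$ in eigencoordinates. Eq. (6) and the signs of the entries of $W$ give $V'\le V+K\varepsilon V-cV^2$ on a small ball $U$ that does not depend on $\varepsilon$. Hence orbits remain in $U$ and eventually satisfy $V=O(\varepsilon)$.

We now divide $z$ and $w$ by $\sqrt\varepsilon$, keeping their names. The remainders in eq. (6) become $O(\varepsilon^2)$ on bounded sets, together with their first derivatives, and eventually $w=O(\varepsilon^2)$. Writing $z_k=\sqrt{y_k}\,e^{i\phi_k}$, we have

$$y_k'=y_k+2\varepsilon y_k\big(1-(Wy)_k\big)+O(\varepsilon^2),\qquad \phi_k'=\phi_k+\omega_k-\varepsilon\operatorname{Im}(\Gamma y)_k+O(\varepsilon^2).\tag{9}$$

The second equation is used only where $y_k$ is bounded away from zero.

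Call $y^S$ an *equilibrium* if it is positive on $S$, allowing $S=\emptyset$. Near an equilibrium, use the angles $\phi=(\phi_k)_{k\in S}$, lifted to $\mathbb R^S$, and the normal coordinates

$$u=\big((y_k-y^S_k)_{k\in S},\ (z_l)_{l\notin S},\ w\big).$$

The leading linear part of the update of $u$ has three blocks. The first is $I-2\varepsilon\operatorname{diag}(y^S)W_S$, where $\operatorname{diag}(y^S)W_S$ is diagonalizable with real eigenvalues of the same signs as those of $W_S$. The second multiplies $z_l$ by a number of modulus $1+\varepsilon(1-(Wy^S)_l)+O(\varepsilon^2)$. The third is the contraction $L$.

If $S$ is stable, or if (A3) holds, we can therefore split $u$ into an expanded part $u_+$ and a contracted part $u_-$. The part $u_+$ is absent exactly when $S$ is stable. Take the maximum norm in eigencoordinates. For $\delta$ small, $\varepsilon\le\delta^2$, and two points of the tube $|u|\le\delta$, eqs. (6) and (9) give

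$$\begin{aligned}|\Delta u_-'|&\le(1-\kappa\varepsilon)|\Delta u_-|+K\varepsilon\delta\,(|\Delta u|+|\Delta\phi|),\\ |\Delta u_+'|&\ge(1+\kappa\varepsilon)|\Delta u_+|-K\varepsilon\delta\,(|\Delta u|+|\Delta\phi|),\\ |\Delta\phi'-\Delta\phi|&\le K\varepsilon\,(|\Delta u|+\delta|\Delta\phi|),\end{aligned}\tag{10}$$

with $\kappa,K>0$ independent of $\delta$ and $\varepsilon$. The contribution $O(\varepsilon)|\Delta w|$ of $P$ has been absorbed in the contraction of $w$. Also $|u'|\le K\varepsilon^2$ when $u=0$. Fix $\delta$ so that $\sigma=\sqrt\delta$ satisfies $10K\sigma\le\kappa$.

Suppose $S$ is stable. Then the tube is mapped into itself. Consider periodic graphs $u=f(\phi)$ in it with Lipschitz constant $\sigma$. Along such a graph,

$$|\Delta\phi'-\Delta\phi|\le2K\varepsilon\sigma|\Delta\phi|,\qquad|\Delta u'|\le\sigma(1-\kappa\varepsilon+2K\varepsilon\sigma)|\Delta\phi|\le\sigma|\Delta\phi'|.$$

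Thus $\phi\mapsto\phi'$ is a homeomorphism, and the image is a graph of the same class. Next apply eq. (10) to $(\phi,u)$ and $(\phi,f(\phi))$. The vertical distance from the image point to the image graph is at most

$$|\Delta u'|+\sigma|\Delta\phi'|\le(1-\kappa\varepsilon/2)\,|u-f(\phi)|.$$

The map on graphs is therefore a contraction. Its fixed graph attracts the whole tube and has height at most $2K\varepsilon/\kappa$. This proves (i).

Suppose next that (A3) holds and the equilibrium $y^S$ is not stable. By eq. (10), the inequality $|\Delta u_+|\ge\max(|\Delta u_-|,\sigma|\Delta\phi|)$ is preserved inside the tube, and it forces $|\Delta u_+|$ to grow by a factor of at least $1+\kappa\varepsilon/2$ per update. So for each $(\phi,u_-)$, at most one value of $u_+$ stays in the tube forever. By Fubini's theorem these points form a null set. All its preimages in $U$ are null as well, because the update is a diffeomorphism near the origin.

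It remains to show that every orbit ends in one tube. The symmetry of $W$ implies that $\Phi(y)=\sum_ky_k-\frac12y^{\mathsf T}Wy$ obeys

$$\Phi(y')-\Phi(y)=2\varepsilon\sum_ky_k\big(1-(Wy)_k\big)^2+O(\varepsilon^2).\tag{11}$$

The sum vanishes only at the finitely many equilibria. Surround them by disjoint closed *outer* balls in $y$, small enough to lie in the tubes once $w=O(\varepsilon^2)$. Passing from half the radius of such a ball to its exterior takes at least $c/\varepsilon$ updates. It therefore raises $\Phi$ by at least some $c_1>0$ independent of $\varepsilon$.

Choose much smaller *inner* balls, on whose doubles $\Phi$ varies by less than $c_1/4$. For small $\varepsilon$, each update made outside the inner balls raises $\Phi$ by at least $c\varepsilon$, so the orbit visits them infinitely often. If it leaves an outer ball between two consecutive visits, the second equilibrium visited has a larger value of $\Phi$ than the first. This can happen only finitely many times, which proves (ii). ∎

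For eq. (2), the proof of (i) is quantitative. Let $\kappa_0\le1$ be a lower bound for the $y^S_k$ with $k\in S$, the eigenvalues of $W_S$, and the numbers $(Wy^S)_l-1$ with $l\notin S$. The update is bounded by a power of $N$ on the complex unit ball. The divisors in the linear and cubic changes of variables are at least $\nu/2$. Cauchy's estimates then bound $K$, $1/\kappa$ and the inverse radii of validity of the coordinates by a fixed power of $N/(\nu\kappa_0)$. Consequently $\mathcal T_S$ exists and is attracting whenever

$$0<\varepsilon<(\nu\kappa_0/N)^{A_0},\tag{12}$$

for $N$ large and an absolute constant $A_0$.

The tools used so far are classical. Intensity equations such as (9) appear in Lamb's theory of multimode lasers [7], $\Phi$ is MacArthur's function for competing species [8], and the graph construction follows the Hopf theorem for maps [9]. What brings them to bear on BP is the symmetry found in eqs. (7) and (8). The limit cycles observed numerically in [10], and the instability proved in [11], concern different, one-step iterations of the TAP equation.

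We next count the tori of the SK model. Here $R_{kk}\simeq3$ and $R_{kl}\simeq1$ for $k\neq l$, so every entry of $W$ in eq. (8) is close to $1$. A mode suppresses its competitors almost exactly as strongly as it suppresses itself. The outcome is decided by the fluctuations

$$X=\sqrt N\,(W-\mathbf 1\mathbf 1^{\mathsf T}),\qquad X_{kk}=\frac{\sqrt N}4(R_{kk}-3),\qquad X_{kl}=\frac{\sqrt N}2(R_{kl}-1).\tag{13}$$

In these terms, $S$ is stable if and only if $X_S$ is positive definite on vectors of zero sum and some probability vector $x$ with support $S$ satisfies

$$(Xx)_k=v\quad(k\in S),\qquad (Xx)_l>v\quad(l\notin S)\tag{14}$$

for a number $v$. In that case $y^S=x/(1+v/\sqrt N)$.

Condition (A1) now reads $\|G\|<2$. The variable $N^{2/3}(\lambda_{\max}-2)$ converges in law to the Tracy–Widom distribution $F_1$ [12], and $F_1(0)\simeq0.832$. By symmetry and a union bound, (A1) has probability above $0.66$ for large $N$.

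**Theorem 2.** *Consider update (2), with $G$ conditioned on $\|G\|<2$. Then (A2) and (A3) hold almost surely. Let $n_d$ be the number of $d$-dimensional tori in Theorem 1, for $0<\varepsilon<\varepsilon_0(G)$. The following hold with probability tending to one as $N\to\infty$.*

*(a) For each fixed $d\ge1$,*

$$n_d=N^{\gamma_d+o(1)},\qquad\gamma_d=\frac{d(2d-1)}{4d-1}=\frac13,\ \frac67,\ \frac{15}{11},\ \dots\tag{15}$$

*At least $N^{\gamma_d-o(1)}$ of these tori exist and are attracting throughout $0<\varepsilon<N^{-A}$, where $A$ is an absolute constant.*

*(b) The largest dimension is $\Theta(\ln N)$, and $\sum_dn_d=\exp[\Theta(\ln^2N)]$.*

*(c) On every one of the tori, in the limit $\varepsilon\to0$, the time average of $Q^t/\varepsilon$ is $1+O(\sqrt{\ln N/N})$. Its variance in time is at least $(1-o(1))/(2d)$, where $d$ is the dimension of the torus.*

The eigenvectors are Haar distributed and independent of the eigenvalues, so the conditioning does not affect $X$. The proof rests on two lemmas, one for the interactions inside $S$ and one for invasion by the other modes. From now on constants do not depend on $N$, and $H=\sqrt{2\ln N}$.

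**Lemma 1.** *For a given set $S$ with $|S|\le\ln^2N$, the block $X_S$ can be coupled to a symmetric matrix $\tilde X$ with independent centered Gaussian entries, of variance $3/2$ on the diagonal and $1$ above it, so that all entries differ by at most $N^{-1/4}$ except with probability $\exp(-N^c)$.*

*Proof.* Let $g$ be an $N\times|S|$ standard Gaussian matrix, let $\langle\cdot\rangle$ denote the average over its rows, and put $E=g^{\mathsf T}g/N-I$. The columns of $g(I+E)^{-1/2}$ have the law of $(\sqrt N\psi_k)_{k\in S}$. Except with probability $\exp(-N^c)$, all entries of $g$ are at most $N^{0.01}$ in modulus, and the average of each monomial of degree at most four is within $N^{-0.45}$ of its mean. The latter follows from truncation and Hoeffding's inequality.

Expand $(I+E)^{-1/2}$ to first order. The terms $E_{jk}\langle g_jg_kg_l^2\rangle$ with $j\ne k$ are $O(N^{-0.9})$, so

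$$R_{kl}=\langle g_k^2g_l^2\rangle-(1+2\delta_{kl})(E_{kk}+E_{ll})+O(N^{-0.8}).$$

Up to errors $O(N^{-0.3})$, this gives

$$X_{kk}=\frac{\sqrt N}4\langle g_k^4-6g_k^2+3\rangle,\qquad X_{kl}=\frac{\sqrt N}2\langle(g_k^2-1)(g_l^2-1)\rangle .$$

These Hermite polynomials are orthogonal and yield the stated variances.

We now use Zaitsev's inequality [13]. A sum of independent centered vectors in $\mathbb R^n$, each of norm at most $b$, can be coupled to a centered Gaussian vector of the same covariance so that their distance exceeds $\eta$ with probability at most $Kn^2\exp[-c\eta/(n^2b)]$. Truncating the rows at $N^{0.01}$ changes means and covariances by $O(\exp(-N^c))$. We may then take $n\le\ln^4N$, $b=N^{-0.45}$ and $\eta=N^{-0.3}$. ∎

Call $\psi_S=(\psi_k)_{k\in S}$ *regular* if $\sqrt N|\psi_k(i)|$ and $|X_{kl}|$ are at most $\ln^2N$ for all $i$ and all $k,l\in S$. For $|S|\le\ln^2N$, this fails with probability at most $\exp(-\ln^3N)$, by Lemma 1 and the Gaussian tail bound for coordinates on the sphere.

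**Lemma 2.** *Let $|S|\le\ln^2N$, and let $x$ be a probability vector on $S$ determined by $\psi_S$. Fix $a>0$. Conditionally on a regular $\psi_S$, and uniformly in it, the event*

$$\min_{l\notin S}(Xx)_l>-a|x|H$$

*has probability tending to one if $a>1$, and smaller than any power of $N$ if $a<1$. Here $|x|$ is the Euclidean norm.*

*Proof.* For $l\notin S$ we have $(Xx)_l=\frac12\sqrt N\,\psi_l^{\mathsf T}D\psi_l$, where $D$ is diagonal with $D_{ii}=N\sum_kx_k\psi_k(i)^2-1$. Regularity and $|x|\ge1/\ln N$ give

$$\operatorname{Tr}D=0,\qquad\|D\|\le\ln^4N,\qquad\operatorname{Tr}D^2=N(x^{\mathsf T}Rx-1)=(2+o(1))N|x|^2 .$$

Fix $0<\eta<1$ and expose up to $N^{1-\eta}$ further eigenvectors one at a time. Stop if one of them has $|(Xx)_l|>\ln N$.

Before stopping, let $D'$ be the compression of $D$ to the orthogonal complement of all exposed vectors, including $\psi_S$. Then $\operatorname{Tr}D'^2=(1+o(1))\operatorname{Tr}D^2$ and

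$$|\operatorname{Tr}D'|\le\ln^6N+2N^{1/2-\eta}\ln N=o(\sqrt N|x|).$$

The next eigenvector is $g/|g|$, with $g$ standard Gaussian in this complement. Diagonalizing $D'$, we obtain

$$\frac{(Xx)_l}{|x|}=\frac N{|g|^2}\sum_j\rho_jg_j^2,\qquad\sum_j\rho_j=o(1),\quad2\sum_j\rho_j^2=1+o(1),\quad\max_j|\rho_j|\le N^{-0.4}.$$

The prefactor is $1+o(1)$ except with probability $\exp(-N^c)$. The sum has logarithmic moment generating function $(1+o(1))t^2/2$ for $1\le|t|\le\ln^2N$. By the Gärtner–Ellis theorem, the conditional probability of $(Xx)_l\le-a|x|H$ is $N^{-a^2+o(1)}$. By Chernoff's bound, the conditional probability of stopping is at most $\exp(-c\ln^2N)$.

For $a>1$, any $l$ may be exposed first, and a union bound finishes the proof. For $a<1$, choose $\eta<1-a^2$. The probability of the event is then at most $\exp(-N^{1-\eta-a^2-o(1)})+N\exp(-c\ln^2N)$. ∎

*Proof of Theorem 2.* We first verify the conditions. Given the other eigenvalues, one unordered eigenvalue has density proportional to $|p(\lambda)|e^{-N\lambda^2/4}$, where $p$ is a polynomial of degree $N-1$. On a subinterval of $[-2,2]$ of length $1/N$, the exponential varies by a bounded factor. By Markov's inequality for polynomials, $|p|$ exceeds half its maximum there on a fraction $c/N^2$ of the subinterval. Hence the density is at most $KN^3$ on $[-2,2]$. A union bound over the $O(N^4)$ sums in (A2) shows that $\nu>0$ almost surely, and that $\nu\ge N^{-8}$ with probability $1-O(1/N)$.

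Condition (A3) asks that finitely many polynomials in the squares $\psi_k(i)^2$ be nonzero. Since $SO(N)$ is connected, it suffices to check one orthogonal matrix. At the identity, $W=[(N-1)I+2\cdot\mathbf 1\mathbf 1^{\mathsf T}]/4$ is positive definite, and $(Wy^S)_l=2|S|/(N-1+2|S|)\ne1$ for $l\notin S$.

We turn to the upper bounds. Fix $d$, a set $S$ of size $d$, and $a<1$. Outside an event smaller than any power of $N$, Lemma 2 and eq. (14) show that stability forces $v\le-a|x|H$. With $\hat x=x/|x|$, this reads $\mathbf 1^{\mathsf T}X_S\hat x\le-adH$. Define

$$\mathcal I(X_S)=\sum_{k<l}X_{kl}^2+\frac23\sum_kX_{kk}^2 .$$

The Cauchy–Schwarz inequality gives

$$(\mathbf 1^{\mathsf T}X_S\hat x)^2\le\mathcal I(X_S)\Big[\sum_{k<l}(\hat x_k+\hat x_l)^2+\frac32\Big]\le\Big(2d-\frac12\Big)\mathcal I(X_S),\tag{16}$$

because the bracket equals $d+(\sum_k\hat x_k)^2-\frac12$. Now $\mathcal I(\tilde X)$ is a chi-square variable with $d(d+1)/2$ degrees of freedom. By Lemma 1, $S$ is stable with probability at most $N^{-2a^2d^2/(4d-1)+o(1)}$. Summing over $S$, applying Markov's inequality and letting $a\uparrow1$ gives the upper bound in eq. (15).

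If a stable set has at least $d$ elements, each of its $d\times d$ principal blocks of $X$ has at most one negative eigenvalue. By the semicircle law and the Hoffman–Wielandt inequality, the Frobenius distance of $\tilde X$ from the set of such matrices has median at least $cd$ for large $d$. This distance is a $\sqrt2$-Lipschitz function of independent standard Gaussians, so it is below $1$ with probability at most $e^{-cd^2}$. For $d=\lceil K\ln N\rceil$ with $K$ large, $N^d(e^{-cd^2}+e^{-N^c})\to0$. This gives both upper bounds in (b).

For the lower bounds we adapt the usual second moment count of cliques in a random graph. Let $d=O(\ln N)$, and let $b$ and $b_0$ be $O(H)$. Call a $d$-set $S$ a *candidate* if

$$X_{kl}\in[-b-1,-b]\quad(k\ne l),\qquad X_{kk}\in[b_0,b_0+1]$$

for all $k,l\in S$. Let $\pi_1$ and $\pi_0$ be the probabilities of these two windows for $\tilde X$. Put $\tau=N\pi_0\pi_1^{(d-1)/2}$, and suppose $\tau\ge N^c$.

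The Gaussian probability that one or two given sets are candidates is at least $N^{-2d}$. Moving the endpoints of all windows by $N^{-1/4}$ changes it by a factor $1+o(1)$. By Lemma 1, it therefore equals the true probability up to such a factor. Two sets with $j$ common elements gain at most a factor $(N/\tau)^j$ over independence, and they form a fraction at most $(d^2/N)^j$ of all pairs. The ratio of the second moment of the number of candidates to its squared mean is thus at most

$$(1+o(1))\sum_{j\ge0}(d^2/\tau)^j=1+o(1).$$

So with high probability there are at least $(1-o(1))(\tau/d)^d$ candidates. By Markov's inequality, any property that a candidate has with conditional probability $1-o(1)$ holds for all but a vanishing fraction of them. Regularity is one such property.

For fixed $d$, take $a$ slightly above $1$ and choose

$$b=\frac{4a\sqrt d}{4d-1}H,\qquad b_0=-\frac34b ,$$

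which corresponds to equality in eq. (16). Then $\tau=N^{1-2a^2d/(4d-1)+o(1)}$, and every candidate has $X_S=-b\mathbf 1\mathbf 1^{\mathsf T}+\frac b4I+O(1)$. This matrix is positive definite on vectors of zero sum. The equalities in eq. (14) have a solution with $x_k=1/d+o(1)$ and $v=-(a+o(1))|x|H$.

Lemma 2, applied with $(1+a)/2$, shows that all but a vanishing fraction of the candidates are stable, with $(Xx)_l-v\ge cH$ for $l\notin S$. For these sets we may take $\kappa_0=N^{-1/2}$ in eq. (12). Together with $\nu\ge N^{-8}$, letting $a\downarrow1$ completes (a).

For (b), take $d=\lfloor\alpha\ln N\rfloor$, $b=\sqrt{3/\alpha}$ and $b_0=H/4$. Then

$$\pi_0=N^{-1/24+o(1)},\qquad\pi_1^{(d-1)/2}\ge N^{-\alpha[(b+1)^2/4+1/2]} .$$

The last exponent tends to $-3/4$ as $\alpha\to0$, so $\tau\ge N^{1/6}$ for small $\alpha$.

Conditioned on the windows, the Gaussian entries remain independent and lie in intervals of length one. A symmetric matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt d)$ with probability $1-o(1)$. The same holds for the slightly enlarged windows. By Lemma 1, a candidate therefore satisfies, with conditional probability $1-o(1)$,

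$$X_S=-b'\mathbf 1\mathbf 1^{\mathsf T}+b_0I+Y,\qquad b'\ge b,\qquad\|Y\|\le K\sqrt d,$$

where $K$ does not depend on $\alpha$. For small $\alpha$ we have $\|Y\|\le b_0/21$, so $X_S$ is positive definite on vectors of zero sum.

Let $x$ minimize $x^{\mathsf T}X_Sx$ over probability vectors on $S$, and let $v$ be the minimum. Comparison with the uniform vector gives

$$|x|^2\le1.1/d,\qquad v\le-b+o(1)\le-1.1\,|x|H .$$

The first inequality shows that the support of $x$ has at least $0.9d$ elements. This support satisfies eq. (14): inside $S$ by minimality and (A3), and outside $S$ by Lemma 2, with conditional probability $1-o(1)$. Hence it is stable. Each such support comes from at most $N^{0.1d}$ candidates, so there are at least $\frac12(N^{1/15}/d)^d$ distinct ones. This completes (b).

Finally, eq. (5) and Theorem 1 give, on $\mathcal T_S$,

$$Q^t=\varepsilon\sum_{k\in S}y^S_k\,(1+\cos2\phi^t_k)+O(\varepsilon^2).\tag{17}$$

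For an integer vector $n$ supported on $S$ and as in (A2), we have $e^{in\cdot\phi^{t+1}}=e^{in\cdot\omega}e^{in\cdot\phi^t}+O(\varepsilon)$. Summing over $t$ shows that all limit points of the time averages of $e^{in\cdot\phi^t}$ are $O(\varepsilon)$. As $\varepsilon\to0$, the mean and the variance of $Q^t/\varepsilon$, understood as any such limit points, therefore tend to $\sum_ky_k^S$ and $\frac12\sum_k(y^S_k)^2$.

Lemma 1 and a union bound give $|v|\le\max_{k,l}|X_{kl}|=O(\sqrt{\ln N})$ for all stable sets at once. Since $\sum_ky^S_k=1/(1+v/\sqrt N)$ and $\sum_k(y_k^S)^2\ge(\sum_ky^S_k)^2/d$, part (c) follows. ∎

Part (c) may be compared with the RS equation $Q=\int Dz\tanh^2(\beta\sqrt Q\,z)$, where $Dz$ is the standard Gaussian measure. Its nonzero solution is $Q=\varepsilon+O(\varepsilon^2)$. Every torus reproduces this value on average, to leading order. On none of them, however, is the overlap stationary. On each circle, eq. (17) makes it oscillate between approximately zero and twice the RS value. The macroscopic stationarity found in [1] thus depends on taking $N\to\infty$ first.

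The samples with $\|G\|>2$ behave more simply. Let $\lambda_k$ be the eigenvalue of largest modulus, and write $\lambda_k=\mu+1/\mu$ with $\mu$ real and $|\mu|>1$. This mode alone becomes unstable, at $\beta=1/|\mu|$. With eigenvector $\sqrt N(\psi_k,\psi_k/\mu)$, its cubic coefficient is $(\mu^2R_{kk}/3-1)/(\mu^2-1)$. This is positive with high probability, since $\mu^2-1$ is of order $N^{-1/3}$ by [12], whereas $R_{kk}-3$ is of order $N^{-1/2}$. The first instability is then an ordinary supercritical bifurcation, to a pair of stable fixed points if $\lambda_k>2$ and to a stable orbit of period two if $\lambda_k<-2$.

The problem (14) has a history in population genetics, where Kingman [14] and Pittel [15] bounded the supports of local optima for independent entries. The global minimum for a GOE matrix is studied in [16]. In the present problem the entries are dependent quartic functions of the eigenvectors. The exponents (15) reflect the variance ratio $3/2$ that these functions produce.

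To summarize, under (A1)–(A3) and just beyond the instability, almost every orbit of BP or of the two-step TAP iteration that starts near the paramagnetic solution is captured by a torus, selected by competition among the eigenmodes. For Gaussian couplings with $\|G\|<2$, the number of these tori grows faster than any power of $N$, although each involves only $O(\ln N)$ modes.

Two limitations suggest further work. For $\pm J$ couplings, Theorem 1 applies sample by sample; we have not proved that (A2) and (A3) are typical, or that eq. (15) holds. Also, the temperature window shrinks with $N$. How the tori give way to the irregular motion seen at fixed temperature and large $N$ remains open.
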